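# Exact Inference over Mallows Rankings Is #P-Hard with Two Kinds of Items

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kenig, Kimelfeld, Ping and Stoyanovich showed that the probability of every fixed label pattern can be computed in polynomial time over the Repeated Insertion Model, and hence over Mallows. They asked about combined complexity and about larger fragments of first-order logic. We prove a lower bound in each direction. Both concern exact computation, and both hold for Mallows with any fixed rational dispersion $\phi\in(0,1)$. First, when every item is of one of just two kinds, it is #P-hard to compute the probability that the ranking shows a given sequence of kinds. Second, if an edge may require two items to be consecutive, then one fixed pattern with four edges has #P-hard data complexity. Both problems are tractable at $\phi=1$. The results follow from a dichotomy: for fixed rational $q$, the $q$-Fock inner product of two binary words is computable in polynomial time if $q\in\{-1,0,1\}$, and is #P-hard otherwise. For all these other $q$, the $q$-permanent is therefore #P-hard on 0/1 matrices of rank two.

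**Keywords:** Probabilistic Preferences; Mallows Model; Label Patterns; Counting Complexity; $q$-Permanent

## 1. INTRODUCTION

Questions about a ranking often concern the attributes of the items and not their identities. An analyst of an election may care only about the party of the candidate in each position. An auditor of a recommender may care only about the positions taken by a protected group. Forgetting identities merges many rankings into one outcome, and one may hope that it makes probabilistic inference easy.

Kenig, Kimelfeld, Ping and Stoyanovich [11] confirmed this hope for *label patterns*. They gave a dynamic program that computes the probability of any fixed pattern over the Repeated Insertion Model (RIM) [6], which includes the Mallows model [13]. They deduced that *itemwise* conjunctive queries, which relate items only through preferences, have polynomial data complexity. Their open directions include larger fragments of first-order logic and conditions for tractability under combined complexity.

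The lower bound in [11] leaves both directions open for queries that see only a few kinds of items. It stores a partial order in a binary relation over the items, and counts its linear extensions using the uniform distribution. With boundedly many kinds and no such relation, the uniform distribution is easy, since a dynamic program need only remember how many items of each kind remain. Any hardness for Mallows must therefore come from the weight $\phi^{\mathrm{inv}}$ itself.

We show that this weight suffices, for every fixed rational $\phi\in(0,1)$. Given the party of each candidate in a two-party election, it is #P-hard to compute the probability of a given sequence of parties. This event is a path pattern, so pattern matching has #P-hard combined complexity for paths over two kinds of items. We then move the pattern into the data. Call an edge *tight* if it asks for one item to be immediately above another. We exhibit a fixed pattern, with three tight edges and one ordinary edge, whose data complexity is #P-hard. Hence, unless $\mathrm{FP}=\mathrm{FP}^{\#\mathrm P}$, the algorithm of [11] has no extension to three-variable first-order logic, even for Mallows.

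Subsequent work on this framework has been mainly algorithmic. Cohen et al. [4] gave a faster solver for label patterns, and Ping et al. [14] treated unions of patterns. In both, the exponent of the running time grows with the query. Kenig et al. [10] bounded the cost of inference for a partial order over named items in terms of its cover width. Lu and Boutilier [12] proved #P-hardness for Mallows, with evidence that consists of arbitrary comparisons between named items. We know of no earlier lower bound for Mallows in which the event distinguishes only boundedly many kinds of items.

The quantity we study also appears elsewhere. It is the inner product of two basis vectors of the $q$-Fock space [2, 17], and it is the $q$-permanent of a 0/1 matrix of rank at most two. Hung and Kuo [9] proved hardness of the $q$-permanent of unrestricted matrices at roots of unity of odd prime-power order. In contrast to our result, the ordinary permanent is computable in polynomial time on matrices of bounded rank, as shown by Barvinok [1].

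Our proof uses polynomial interpolation in the manner of Valiant [16]. We expand the inner product in the lengths of long runs of one letter. (Related series for the displacements of individual items were derived by Gnedin and Olshanski [7].) We then evaluate a coefficient of the expansion at *negative* run lengths. This lets us prescribe where the occurrences of the other letter go, although the words themselves cannot tell these occurrences apart.

Our contributions are thus three. We classify the complexity of the inner product of binary words for every rational $q$. We derive hardness of path patterns over two kinds of items. Finally, we construct a fixed first-order query over labels that is hard for every fixed rational dispersion below one.

## 2. PRELIMINARIES

This section fixes notation and records a classical counting formula. Hardness is always under polynomial-time Turing reductions.

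### 2.1 Labeled Mallows Models

The model $\mathsf{MAL}(\boldsymbol\sigma,\phi)$ has a reference ranking $\boldsymbol\sigma=\langle\sigma_1,\dots,\sigma_m\rangle$ and a dispersion $\phi\in(0,1]$. For a permutation $\pi$, the ranking that puts each $\sigma_i$ in position $\pi(i)$ has probability $\phi^{\mathrm{inv}(\pi)}/[m]_\phi!$. Here $\mathrm{inv}$ counts inversions, and $[m]_q!=\prod_{i=1}^m(1+q+\dots+q^{i-1})$.

In a *labeled* model, every item carries a set of labels. A *pattern* is a directed graph whose nodes are labels. A ranking *matches* it if each node $l$ can be mapped to an item carrying $l$ so that, for each edge $l\to l'$, the item of $l$ is above the item of $l'$ [11]. The mapping need not be injective.

### 2.2 Words

For words $v,u$ of length $m$, define
$$\langle v,u\rangle_q=\sum_{\pi\,:\,u_{\pi(i)}=v_i\text{ for all }i}q^{\mathrm{inv}(\pi)} .$$
Suppose that each item has a *kind*, written as a letter, and that $\boldsymbol\sigma$ spells $v$. Then the random ranking spells $u$ with probability $\langle v,u\rangle_\phi/[m]_\phi!$.

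**Example 2.1.** Let three candidates belong to the parties $a,b,a$, in reference order. Two rankings spell $aab$, with one and two inversions. So $\langle aba,aab\rangle_\phi=\phi+\phi^2$, and the probability of $aab$ is $\phi/(1+\phi+\phi^2)$. □

### 2.3 Tables

Let $0<|q|<1$ and $(q)_n=\prod_{i=1}^n(1-q^i)$. The numbers $(q)_n$ lie between two positive constants that depend only on $q$.

Cut $v$ and $u$ into *runs*, each a power of one letter. Runs may be empty and need not be maximal. A *cell* is a pair of runs with the same letter, one in $v$ and one in $u$. A *table* $N$ places $N_e\ge0$ *lines* in each cell $e$, so that every run $\rho$ meets exactly $|\rho|$ lines. Two cells, or two lines in them, *cross* if their runs come in strictly opposite orders in $v$ and in $u$. Let $\mathrm{cr}(N)$ be the number of crossing pairs of lines.

**Lemma 2.2.** *With $\rho$ ranging over the runs of both words,*
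$$\langle v,u\rangle_q=(1-q)^{-m}\prod_\rho(q)_{|\rho|}\ \sum_N\frac{q^{\mathrm{cr}(N)}}{\prod_e(q)_{N_e}} .$$

This is a standard consequence of the $q$-multinomial formula. A proof is in the appendix.

## 3. HARDNESS OF INFERENCE

In this section we state the main theorem and derive its consequences for pattern matching.

### 3.1 Two Kinds of Items

**Theorem 3.1.** *Fix a rational number $q$. Given words $v,u$ over $\{a,b\}$, the number $\langle v,u\rangle_q$ is computable in polynomial time if $q\in\{-1,0,1\}$. For every other $q$, computing it is #P-hard.*

The $q$-permanent of a matrix $X$ is $\sum_\pi q^{\mathrm{inv}(\pi)}\prod_iX_{i,\pi(i)}$. So $\langle v,u\rangle_q$ is the $q$-permanent of the matrix $X_{ij}=\mathbb 1[v_i=u_j]$, whose rank is at most two. At $q=-1$ it is a determinant, and at $q=0$ it is $\mathbb 1[v=u]$. At $q=1$ it is zero or a product of two factorials. We prove the hardness in Sections 4 and 5.

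**Corollary 3.2.** *Fix a rational $\phi\in(0,1)$. Given a labeled model $\mathsf{MAL}(\boldsymbol\sigma,\phi)$ and a pattern, it is #P-hard to compute the probability of a match. This holds even if the pattern is a directed path and the items have only two distinct label sets.*

*Proof.* Let $\boldsymbol\sigma$ spell $v$, and take the path $l_1\to\dots\to l_m$. Give each item of kind $x$ the labels $\{l_j\mid u_j=x\}$. A match must send $l_j$ to position $j$, so a ranking matches exactly when it spells $u$. □

### 3.2 A Fixed Pattern with Tight Edges

A *tight edge* $l\Rightarrow l'$ requires the item of $l$ to be immediately above the item of $l'$. Let $g^*$ be the pattern with the four disjoint edges
$$l_1\Rightarrow l_1',\qquad l_2\Rightarrow l_2',\qquad l_3\Rightarrow l_3',\qquad l_4\to l_4' .$$
It is expressible by a first-order sentence with three variables, using only the preference relation and unary predicates.

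**Theorem 3.3.** *For every fixed rational $\phi\in(0,1)$, it is #P-hard to compute the probability of $g^*$ on a given labeled model $\mathsf{MAL}(\boldsymbol\sigma,\phi)$.*

*Proof.* We compute $\langle v,u\rangle_\phi$ for binary words of length $n\ge1$. We may assume that they have the same letter counts. Let $U_1\cdots U_n$ be $u$ written in the capital letters $A,B$. For a parameter $h$, put $F=2hn$ and let the reference ranking spell
$$v\ \cdot\ U_1f^{2h}U_2f^{2h}\cdots U_nf^{2h}\ \cdot\ c^n\ \cdot\ {\dashv}\,.$$
Its length is $m=3n+F+1$. Consider four events:

1. Some $a$ is immediately above an item that is not an $A$.
2. Some $b$ is immediately above an item that is not a $B$.
3. Some $A$ or $B$ is immediately above an item that is not a $c$.
4. The item $\dashv$ is above some item.

Event $i$ is the $i$th edge of $g^*$ under the evident labeling. An edge can also be made certain, by giving both of its labels to all items. So every intersection of these events is an instance of $g^*$. By inclusion–exclusion, used for patterns also in [14], we obtain the probability that none of them occurs.

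Because of the letter counts, none occurs exactly when the ranking spells a word of $(f+aAc+bBc)^*\dashv$. Such a ranking is determined by its orders on the first three parts of the reference ranking. The orders on the second and third parts are arbitrary. The order on the first must spell $u'$, the lower-case version of the resulting sequence of capitals.

We count the inversions between different parts. Let $F_i$ letters $f$ precede the $i$th triple. The first item of this triple is below $i-1+F_i$ items of the second part and $i-1$ items of the third. Its last item is above $n-i+F-F_i$ items of the second part. The terms $F_i$ cancel, and the total is always $3\binom n2+nF$. Hence the probability that none of the events occurs is
$$\phi^{3\binom n2+nF}\,\frac{[n]_\phi!\,[n+F]_\phi!}{[m]_\phi!}\cdot\mathbb E\,\langle v,u'\rangle_\phi ,$$
where $u'$ is read from a Mallows ranking of the second part alone.

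In a Mallows ranking, the number of earlier reference items ranked below a given item is a truncated geometric variable with ratio $\phi$ [6]. So an item rises by $h$ or more positions with probability at most $\phi^h$. Reversing both rankings gives the same bound for falling. If no capital moves that far, then $u'=u$. Therefore
$$\big|\mathbb E\langle v,u'\rangle_\phi-\langle v,u\rangle_\phi\big|\le 2n\,\phi^h\,n! .$$
If $\phi$ has denominator $r$, then $\langle v,u\rangle_\phi$ is an integer multiple of $r^{-\binom n2}$. So some $h=O(n^2)$ lets us recover it by rounding, and Theorem 3.1 applies. □

At $\phi=1$ the same problem is tractable. The matching rankings form a regular language over the label sets, and its words with given letter counts can be counted by dynamic programming.

## 4. LADDERS

In this section we reduce Theorem 3.1 to the evaluation of a sum over a layered graph. Reversing $u$ gives $\langle v,u\rangle_q=q^{\binom m2}\langle v,u^{\mathrm{rev}}\rangle_{1/q}$. So from now on we fix a rational $q$ with $0<|q|<1$, and an oracle for $\langle v,u\rangle_q$ on binary words.

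### 4.1 Accessible Numbers

All integer parameters are written in unary. A complex number attached to an instance is *accessible* if, given the instance and $p$, it can be approximated within $2^{-p}$ in polynomial time using the oracle. A linear combination of polynomially many accessible numbers is accessible, provided that its coefficients have modulus $2^{\mathrm{poly}}$ and can be approximated in the same sense. In particular, we may interpolate accessible values at distinct points $q^k$ with polynomially bounded $k$.

### 4.2 Ladder Sums

**Definition 1 (Ladder).** A *ladder* $G$ consists of disjoint, linearly ordered, possibly empty *layers* $S_1,\dots,S_T$, where $T\ge1$. For each $t<T$ it also has a linear order $<_t$ on $S_t\cup S_{t+1}$ that extends the orders of both layers. Nodes $k\in S_{t+1}$ and $l\in S_t$ are adjacent if $k<_tl$. There are no other edges.

This is the layered form of bipartite permutation graphs [3], though we use no results about them. Let $S$ be the set of all nodes, and let $e(U)$ count the edges inside $U\subseteq S$. For weights $x=(x_k)_{k\in S}$, define
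$$B(G,x)=\sum_{U\subseteq S}q^{-e(U)}\prod_{k\in U}x_k,$$
$$Z_n(G,x)=\sum_{\substack{J\in\mathbb N^S\\ \sum_kJ_k=n}}\ \prod_{\text{edges }kl}q^{-J_kJ_l}\ \prod_{k\in S}\frac{x_k^{J_k}}{(q)_{J_k}} .$$
A weight is *simple* if it has the form $q^\alpha\omega^\theta$. Here $\alpha,\theta$ are integers and $\omega=e^{2\pi i/P}$, for one integer $P$ given with the instance.

### 4.3 Strategy

Guo and Williams [8, Theorem 3.7] proved that counting the Eulerian orientations of a planar 4-regular graph is #P-hard. The next two lemmas, proved in the appendix, express this count through the sums $Z_n$.

**Lemma 4.1.** *Given a planar graph $H$ with even degrees, one can construct in polynomial time a ladder $G$, weights $x_k=\pm q^{\alpha_k}$ and a rational $K\ne0$ such that $H$ has exactly $B(G,x)/K$ Eulerian orientations.*

**Lemma 4.2.** *Given a ladder $G$ with weights $x_k=\pm q^{\alpha_k}$, one can construct in polynomial time a ladder $G'$ with simple weights $x'$ such that $B(G,x)=\sum_{n=0}^{|S|}Z_n(G',x')$.*

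The main step is the following.

**Theorem 4.3.** *Given a ladder $G$, simple weights $x$ and an integer $n\ge0$, the number $Z_n(G,x)$ is accessible.*

Together, these statements make the number of Eulerian orientations accessible. It is an integer, so rounding computes it exactly. This proves Theorem 3.1.

## 5. FROM LADDERS TO WORDS

In this section we prove Theorem 4.3. Each layer becomes a bundle of $a$-lines, and $J_k$ becomes a number of $b$-lines that travel with the bundle at a place reserved for $k$. Long runs of $b$ separate the layers. Long runs of $a$ separate the nodes within a layer.

### 5.1 The Construction

Let $d\ge1$ be a parameter. A *block* is a run of $a$'s. A layer $t$ with $h$ nodes receives

- $h+1$ *outgoing* blocks, of lengths $3d,\dots,3d,2d$, and
- $h+1$ *incoming* blocks, of lengths $2d,3d,\dots,3d$.

Its $i$th node *owns* the $i$th outgoing block and the $(i+1)$st incoming block. Both lists have total length $A_t=(3h+2)d$. Put $A=\sum_tA_t$ and $D=A+n$.

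For $0\le t\le T$, *cluster* $t$ consists of the incoming blocks of layer $t$ and the outgoing blocks of layer $t+1$, where these layers exist. The unowned incoming block comes first, and the unowned outgoing block comes last. The owned blocks follow the order $<_t$ of their owners, or the order of the single layer when $t\in\{0,T\}$.

Each block has two runs of $b$'s of its own, called *pads*, one just before it and one just after it. The pad after an outgoing block and the pad before an incoming block are *inner*. The other pads are *outer*. Pad $I$ has a length $\mu_I\ge0$, which we will vary. Let $\ell_t$ be the total pad length in cluster $t$, and let $\ell=\max_t\ell_t$.

Take $M\ge\ell+D$ and start with $v=u=b^{(T+2)M}$. The *coordinate* of a point in a word is the number of $b$'s before it. For each $t$, replace the $\ell_t$ letters after coordinate $(t+1)M$ by cluster $t$. Do this in $v$ if $t$ is even, and in $u$ if $t$ is odd. Both words now have $A$ letters $a$ and $(T+2)M$ letters $b$.

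The letters outside the clusters form the *long runs* $L_{-1},\dots,L_{T+1}$. The run $L_t$ lies in $u$ for even $t$ and in $v$ for odd $t$. It extends from the end of cluster $t-1$ to the start of cluster $t+1$, or to the boundary of the word where such a cluster does not exist. The runs $L_t$ and $L_{t+1}$ share an interval of coordinates of length $g_t=M-\ell_t$, where $\ell_{-1}=0$.

**Example 5.1.** For $T=2$, write $V_0,U_1,V_2$ for the clusters. Then
$$v=L_{-1}\,V_0\,L_1\,V_2\,L_3,\qquad u=L_0\,U_1\,L_2 .$$
Layer 1 is to run from $V_0$ to $U_1$, and layer 2 from $U_1$ to $V_2$. A line of layer 2 crosses a line of layer 1 exactly when it meets $U_1$ earlier. This is the adjacency rule of a ladder. □

### 5.2 Expansion in the Long Runs

We apply Lemma 2.2 with the blocks, pads and long runs as the runs. The *tree cells* are the cells $(L_t,L_{t+1})$ and the cells $(I,L_t)$ with $I$ a pad of cluster $t$. They form a spanning tree on the runs of $b$'s, and no two of them cross. Matching the $j$th $b$ of $v$ to the $j$th $b$ of $u$, for all $j$, gives them the *base entries* $g_t$ and $\mu_I$. All other cells, including all cells of blocks, are *free*, as are their lines.

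A *configuration* $C$ places lines in the free cells so that every block $\beta$ meets $|\beta|$ lines. The row and column conditions of a table then determine the tree entries. Indeed, each free $b$-line closes a cycle with the tree, along which the entries change alternately by $-1$ and $+1$. The entry of pad $I$ becomes $\mu_I-k_I$, where $k_I$ counts the free lines at $I$. The entry of $(L_t,L_{t+1})$ becomes $g_t+j_t$, where $j_t$ is a linear form in $C$ with coefficients in $\{0,\pm1\}$. Tables correspond to the configurations for which these entries are nonnegative.

A free line $f$ joins a *left* run and a *right* run, in the order of coordinates. The left run ends at an endpoint of a pad of some cluster $t$, and the right run starts at an endpoint of a pad of a cluster $t'>t$. (If one of the runs is $L_s$, then parity forces the other to lie in a cluster $s'$ with $|s-s'|\ge2$, or to be $L_{s'}$ with $|s-s'|\ge3$.) Call $t'-t$ the *span* of $f$, and let $\delta_f$ be the distance between these two endpoints. Then $\delta_f\ge(t'-t)(M-\ell)$. The span of a configuration is the sum of the spans of its lines.

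The base entries of the tree cells that cross $f$ sum to $\delta_f$. Hence
$$\mathrm{cr}(N)=\sum_{f\in C}\delta_f+Q(C),\tag{1}$$
where the quadratic form $Q$ accounts for the changes in the tree entries and for the crossings among free lines. It depends on neither $M$ nor $\mu$.

We introduce a variable $z$ for $q^M$ and a variable $Y_I$ for $q^{\mu_I}$. To each pad endpoint in cluster $t$, assign the monomial $z^{t+1}\prod Y_I$, with the product taken over the pads of that cluster that precede it. Let $\Delta_f$ be the ratio of two such monomials that represents $q^{\delta_f}$. Let $\Gamma_t=z/\prod_{I\text{ in cluster }t}Y_I$, which represents $q^{g_t}$. Define
$$\Phi(z,Y)=\sum_{\mathrm{span}(C)\le D}\frac{q^{Q(C)}}{\prod_e(q)_{C_e}}\ \prod_{f\in C}\Delta_f\ \prod_I\prod_{i=0}^{k_I-1}(1-q^{-i}Y_I)\ \prod_{t=-1}^{T}\ \prod_{i=j_t+1}^{D}(1-q^i\Gamma_t).\tag{2}$$
This is a polynomial in $z$ and a Laurent polynomial in $Y$. Its degrees are polynomial in the size of $(G,n,d)$, and the moduli of its coefficients sum to at most $2^{\mathrm{poly}}$. Let $\Phi_j(Y)$ be its coefficient of $z^j$.

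**Lemma 5.2.** *Given $G,n,d$ and nonnegative pad lengths $\mu$, the number $\Phi_D(q^\mu)$ is accessible.*

*Proof.* In this proof, poly denotes a polynomial in the size of $(G,n,d,\mu)$ that is independent of $M$. Let $m=|v|$ and
$$\nu=(1-q)^{-m}\prod_{\rho\text{ a block or long run}}(q)_{|\rho|}\ \Big/\prod_{t=-1}^T(q)_{g_t+D}.$$
By Lemma 2.2, a table $N$ with configuration $C$ contributes to $\langle v,u\rangle_q/\nu$ the amount
$$\frac{q^{\mathrm{cr}(N)}}{\prod_e(q)_{C_e}}\ \prod_I\frac{(q)_{\mu_I}}{(q)_{\mu_I-k_I}}\ \prod_t\frac{(q)_{g_t+D}}{(q)_{g_t+j_t}}.\tag{3}$$

Suppose that $C$ has span at most $D$. Then $|j_t|\le D\le g_t$. If $k_I\le\mu_I$ for all $I$, then $C$ defines a table, and by (1) the amount (3) is the term of $C$ in $\Phi(q^M,q^\mu)$. Otherwise $C$ defines no table, and its term vanishes because of a factor with $i=\mu_I$.

Now consider a table of span greater than $D$. Let $f$ be a free line whose left run ends at coordinate $c$. There are $c+\delta_f$ $b$-lines that meet the other word before the right run of $f$. At most $c$ of them come from the left run or from runs before it. So $f$ crosses at least $\delta_f$ lines. Choosing at most $D+1$ free lines of total span at least $D+1$ gives
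$$\mathrm{cr}(N)\ge(D+1)(M-\ell)-\tbinom{D+1}2 .$$
There are at most $M^{\mathrm{poly}}$ tables, and the factors of (3) other than $q^{\mathrm{cr}(N)}$ have product at most $2^{\mathrm{poly}}$. The terms of $\Phi(q^M,q^\mu)$ of $z$-degree above $D$ have total modulus at most $2^{\mathrm{poly}}|q|^{(D+1)M}$. Therefore
$$\Big|\frac{\langle v,u\rangle_q}{\nu}-\sum_{j=0}^D\Phi_j(q^\mu)\,q^{jM}\Big|\le M^{\mathrm{poly}}\,|q|^{(D+1)M}.$$

Query the oracle with $M,M+1,\dots,M+D$ in the role of $M$. This gives an approximate linear system for the unknowns $\Phi_j(q^\mu)q^{jM}$. Its matrix is the Vandermonde matrix $(q^{ij})_{0\le i,j\le D}$, whose inverse has entries of modulus $2^{\mathrm{poly}}$. We thus obtain $\Phi_D(q^\mu)$ within $M^{\mathrm{poly}}|q|^M$. A value of $M$ polynomial in the instance and in $p$ makes this less than $2^{-p}$. □

### 5.3 Pads of Negative Length

Actual pads have nonnegative lengths. Interpolation removes this restriction.

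**Lemma 5.3.** *Given integers $e_{I,1},e_{I,2},e_{I,3}$ for every pad $I$, substitute $Y_I=y_1^{e_{I,1}}y_2^{e_{I,2}}y_3^{e_{I,3}}$ in $\Phi_D$. All coefficients of the resulting Laurent polynomial are accessible.*

*Proof.* Multiply every $Y_I$ by a fourth variable $y_0$. The result is a Laurent polynomial in four variables, with exponents in $[-R,R]$ for a known polynomial bound $R$. Let $k_1,k_2,k_3$ range over $\{0,\dots,2R\}$. Let $k_0$ range over $2R+1$ consecutive integers, starting at $6R\max|e_{I,i}|$. At the point $y_i=q^{k_i}$, the pad lengths $\mu_I=k_0+\sum_{i=1}^3k_ie_{I,i}$ are nonnegative, so Lemma 5.2 applies. Interpolate on this grid, and then set $y_0=1$. □

Give every block $\beta$ a simple weight $w_\beta$. Let $\varepsilon_\beta=1$ if $\beta$ is outgoing and $\varepsilon_\beta=-1$ if it is incoming. Substitute
$$Y_I=y^{\varepsilon_\beta}w_\beta\ \text{ for the pad before }\beta,\qquad Y_I=(y^{\varepsilon_\beta}w_\beta)^{-1}\ \text{ for the pad after }\beta.\tag{4}$$
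Let $\Psi$ be the coefficient of $y^{-2D}$ in $\Phi_D$ after this substitution. By Lemma 5.3, with $y_1=y$, $y_2=q$ and $y_3=\omega$, the number $\Psi$ is accessible.

We show that $\Psi$ retains only the intended routes. A free line $f$ *belongs to layer $t$* if its left run is an outgoing block of layer $t$ or a pad of one, and its right run is an incoming block of layer $t$ or a pad of one. Denote these blocks by $\mathrm{out}(f)$ and $\mathrm{in}(f)$. We say that $f$ *starts* at its left run and *ends* at its right run. A configuration is *layered* if it has exactly $n$ $b$-lines and each of its lines belongs to a layer. For such a configuration, define:

- $c_a$, the number of crossings between $a$-lines;
- $c_=$, the number of crossings between free $b$-lines of the same layer;
- $c_{\ne}$, the number of crossings between free $b$-lines of different layers;
- $\mathrm{nest}(f)$, for a free $b$-line $f$, the number of $a$-lines of its layer that start after $f$ and end before $f$.

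**Lemma 5.4.** *With the sum in the exponent taken over the free $b$-lines,*
$$\Psi=\sum_{C\text{ layered}}\frac{q^{\,n+c_a+c_=-c_{\ne}+2\sum_f\mathrm{nest}(f)}}{\prod_e(q)_{C_e}}\ \prod_{f\in C}\frac{w_{\mathrm{in}(f)}}{w_{\mathrm{out}(f)}}\ \prod_{I\text{ inner}}(-1)^{k_I}\prod_{I\text{ outer}}q^{\binom{k_I}2}.\tag{5}$$

*Proof.* We first identify the surviving terms and then compute $Q$ on them.

*Surviving terms.* Under (4), a pad endpoint in cluster $t$ has the monomial $z^{t+1}y^{\varepsilon_\beta}w_\beta$ if it is on the side of the pad's block $\beta$. Otherwise it has the monomial $z^{t+1}$. Also, every $\Gamma_t$ becomes $z$.

Expand the products in (2), pairing the $k_I$ factors of pad $I$ with the $k_I$ free lines at $I$. Choosing the summand $1$ leaves $\Delta_f$ unchanged, so $f$ is measured from the endpoint of $I$ that faces its other end. Choosing $-q^{-i}Y_I$ moves the measurement to the far endpoint of $I$. In every term, a free line thus contributes $z^{\mathrm{span}(f)}y^{\varepsilon'-\varepsilon}$ times a constant. Here $\varepsilon,\varepsilon'\in\{-1,0,1\}$ are the exponents of $y$ at its chosen left and right endpoints.

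A term of $z$-degree $D$ has at most $D$ free lines, so its $y$-degree is at least $-2D$. Equality holds exactly when there are $D$ free lines, all of span one, all with $\varepsilon=1$ and $\varepsilon'=-1$. In that case every factor $1-q^i\Gamma_t$ contributes $1$. There are always $A=D-n$ $a$-lines, so the configurations that allow equality are exactly the layered ones.

For each layered configuration the choices are forced. At an outer pad the block is at the near endpoint, which gives the factor $1$. At an inner pad it is at the far endpoint, which gives $(-1)^{k_I}q^{-\binom{k_I}2}$. It remains to prove that
$$Q(C)=n+c_a+c_=-c_{\ne}+2\sum_f\mathrm{nest}(f)+\sum_I\tbinom{k_I}2.\tag{6}$$

*The quadratic form.* Let layer $t$ have $n_t$ free $b$-lines. The tree entry of $(L_{t-1},L_t)$ is then $g_{t-1}+n_t$. A free line $f'$ of layer $t$ crosses this cell. It also crosses the tree cells of the pads after its start in cluster $t-1$, and of the pads before its end in cluster $t$. It crosses no other tree cell. So the number of tree lines that it crosses is
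$$\delta_{f'}+n_t-\sum_{I\text{ after the start of }f'}k_I-\sum_{I\text{ before the end of }f'}k_I ,$$
with the sums taken in these two clusters. We attribute each correction to $\delta_{f'}$ to the free $b$-line that causes it, and add the crossings among free lines. The cases are as follows.

1. Each free $b$-line contributes $1$ to its own count. This gives $n$.
2. Pairs of $a$-lines give $c_a$.
3. Two $b$-lines of one layer contribute $2$ through $n_t$. They lose $1$ if they start at different pads, and $1$ if they end at different pads. What remains is the number of pads they share. With their crossings, these pairs give $\sum_I\binom{k_I}2+c_=$.
4. Let $f$ be a $b$-line and $f'$ an $a$-line of the same layer. The correction is $1$ if $f$ starts before and ends after $f'$. It is $-1$ if $f$ starts after and ends before $f'$, and $0$ otherwise. The lines cross in exactly the first two cases, so the totals are $2$, $0$ and $0$. This gives $2\sum_f\mathrm{nest}(f)$.
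5. A $b$-line contributes $-1$ to a line of an adjacent layer exactly when the two cross. For a crossing with an $a$-line the total is $-1+1=0$. For a crossing with a $b$-line it is $-2+1=-1$. This gives $-c_{\ne}$.

Lines of more distant layers neither cross nor cause corrections. This proves (6). □

### 5.4 Long Blocks

We now choose the weights $w_\beta$ so that (5), suitably normalized, tends to $Z_n(G,x)$ as $d$ grows.

For a pad $I$ of an outgoing block, let $s(I)$ be the number of $a$'s that precede $I$ in the outgoing blocks of its layer. For a pad of an incoming block, define $s(I)$ likewise, using the incoming blocks. Let $s(\beta)$ be the value of $s$ at the inner pad of $\beta$. For the $i$th node of a layer, the outgoing block has $s=3id$ and the incoming block has $s=(3i-1)d$. Put
$$w_\beta=\begin{cases}q^{-s(\beta)-1}\,x_k&\text{if $\beta$ is incoming and owned by }k,\\ q^{-s(\beta)}&\text{otherwise.}\end{cases}$$

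**Lemma 5.5.** *There is an explicit nonzero number $\Theta$, equal to a power of $\omega$ times a rational computable in polynomial time, such that*
$$|\Psi/\Theta-Z_n(G,x)|\le(2d)^{r}\,|q|^{d}.$$
*Here $r$ is polynomial in the size of $(G,x,n)$ and independent of $d$.*

*Proof.* A layered configuration consists of an $a$-part and a $b$-part, which can be chosen independently.

*The $a$-part.* The weight ratios of the $a$-lines multiply to the constant $\Omega=\prod_\beta w_\beta^{-\varepsilon_\beta|\beta|}$. Two $a$-lines of adjacent layers cross exactly when, in their common cluster, the outgoing block precedes the incoming one. So $c_a=c_0+c'$, where $c_0$ is a known constant and $c'\ge0$ counts the crossings within layers.

The $a$-part of layer $t$ is an arbitrary table for the words $a^{A_t},a^{A_t}$, cut into the blocks of that layer. Since $\langle a^{A_t},a^{A_t}\rangle_q=(q)_{A_t}(1-q)^{-A_t}$, Lemma 2.2 gives
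$$\sum_{a\text{-parts}}\frac{q^{c'}}{\prod_{a\text{-cells }e}(q)_{C_e}}=\frac{\prod_t(q)_{A_t}}{\prod_\beta(q)_{|\beta|}}=:\Lambda.\tag{7}$$
We take $\Theta=\Omega\,\Lambda\,q^{c_0+dn}$.

*The $b$-part.* Let a $b$-line $f$ join a pad $I$ of $\beta$ to a pad $I'$ of $\beta'$. Apart from the factor $x_k/q$, present when $k$ owns $\beta'$, its weight ratio and its nesting factor multiply to $q^{\eta(f)}$, where
$$\eta(f)=s(\beta)-s(\beta')+2\,\mathrm{nest}(f).$$
In its layer, exactly $s(I')$ $a$-lines end before $f$, and at most $s(I)$ of them start before $f$. So $\mathrm{nest}(f)\ge\max(0,s(I')-s(I))$, and
$$\eta(f)\ge\big(s(\beta)-s(I)\big)+\big(s(I')-s(\beta')\big)+|s(I)-s(I')|.\tag{8}$$

Call $f$ *proper* if it joins the two inner pads of one node. Then $\eta(f)=d+2\,\mathrm{nest}(f)$. We claim that every other $f$ has $\eta(f)\ge2d$. Each of the first two terms of (8) is zero at an inner pad and is a block length at an outer pad. So the claim holds if either pad is outer. If both are inner, then for a layer with $h$ nodes,
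$$s(I)/d\in\{3,6,\dots,3h\}\cup\{3h+2\},\qquad s(I')/d\in\{0\}\cup\{2,5,\dots,3h-1\}.$$
Two such numbers differ by at least $2$, except for the pairs $(3i,3i-1)$, which are the proper ones. This proves the claim.

Suppose next that a proper line $f$ of the $i$th node has $\mathrm{nest}(f)>0$. Then some $a$-line starts after $f$ and ends before it. Of the $3id$ $a$-lines of the layer that start before $f$, at least $d$ end after $f$, and each of these crosses that $a$-line. Hence $c'\ge d$.

*The error.* Divide (5) by $\Theta$. Each term has modulus at most
$$2^{\mathrm{poly}}\,|q|^{\,c'+\sum_f(\eta(f)-d)},$$
and there are at most $(2d)^{\mathrm{poly}}$ terms. Both polynomials are independent of $d$, because the number of cells is, and because $c_{\ne}\le n^2$. Discard the terms that contain an improper line. In the remaining terms, replace every $\mathrm{nest}(f)$ by zero; this changes only terms with $c'\ge d$. The total change is at most $(2d)^{\mathrm{poly}}|q|^d$.

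*The main term.* The sum now factors, and (7) cancels $\Lambda$. A $b$-part is now a vector $J\in\mathbb N^S$ with sum $n$, where $J_k$ counts the proper lines of node $k$. No outer pad is used, and the signs multiply to $(-1)^{2n}=1$. The factor $q^n$ turns each $x_k/q$ into $x_k$. Proper lines of one layer do not cross, so $c_==0$. Proper lines of $k\in S_{t+1}$ and $l\in S_t$ cross exactly when $k<_tl$, so $c_{\ne}=\sum_{\text{edges }kl}J_kJ_l$. The sum is therefore $Z_n(G,x)$. □

Given $p$, choose $d$ polynomial in $r$ and $p$ so that the error in Lemma 5.5 is below $2^{-p-1}$. Since $\Psi$ is accessible and $|\Theta|^{-1}\le2^{\mathrm{poly}}$, we can approximate $\Psi/\Theta$ within $2^{-p-1}$. This proves Theorem 4.3.

## 6. CONCLUDING REMARKS

Bounding the number of kinds of items does not make exact Mallows inference tractable at any fixed rational dispersion below one. Two kinds suffice for hardness when a path pattern is part of the input. Three tight edges and one ordinary edge suffice when the pattern is fixed.

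Several questions remain. We do not know whether a single tight edge is already hard, as in the event that no two candidates of one party are consecutive. Our bounds also do not decide whether ordinary label patterns are fixed-parameter tractable over Mallows, with the size of the pattern as the parameter. Finally, the reduction relies on cancellation at exponential precision. It leaves open the relative approximation of $\langle v,u\rangle_\phi$, while additive estimates of the probabilities are available by sampling.

## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Lemma 2.2

A letter-preserving bijection has a table $N$, which records how many positions it sends from each run of $v$ to each run of $u$. A bijection with table $N$ is specified by three independent choices:

1. for each run of $v$, an assignment of its positions to its cells;
2. for each run of $u$, an assignment of its positions to its cells;
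3. for each cell, a bijection between the two sets of positions assigned to it.

Pairs of positions that share no run in either word contribute $\mathrm{cr}(N)$ inversions. Pairs that share a run in exactly one word contribute the inversions of the assignment of that run. By the $q$-multinomial formula [15, Section 1.7], the assignments of a run $\rho$ have generating function $[|\rho|]_q!/\prod_{e\ni\rho}[N_e]_q!$. Pairs within a cell $e$ have generating function $[N_e]_q!$. Each cell meets two runs, so the total for $N$ is
$$q^{\mathrm{cr}(N)}\prod_\rho[|\rho|]_q!\ \Big/\prod_e[N_e]_q!\,.$$
Substituting $[n]_q!=(q)_n(1-q)^{-n}$ gives the lemma. □

### A.2 Proof of Lemma 4.1

Subdivide every edge of $H$ twice. This makes $H$ simple and preserves the number of Eulerian orientations, a loop being counted with two orientations. Compute a planar straight-line drawing on a polynomial grid [5], and apply a linear map that gives the vertices distinct heights. Let there be $r$ vertices. Draw horizontal lines numbered $0,\dots,r$ from top to bottom, with exactly one vertex between consecutive lines. Let *row* $R_j$ be the list of points where edges meet line $j$, from left to right. The rows $R_0$ and $R_r$ are empty.

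*Windows.* Consider the vertex between lines $j-1$ and $j$. Let it have $d^+$ edges going up and $d^-$ going down, and let $c$ edges pass to its left. Take the pairs
$$(\alpha,\alpha')=(i,i)\quad(0\le i\le c),\qquad(\alpha,\alpha')=(i+d^+,i+d^-)\quad(c\le i\le|R_{j-1}|-d^+).$$
Both coordinates are nondecreasing along this list. The *window* of a pair consists of all but the first $\alpha$ points of $R_{j-1}$, together with the first $\alpha'$ points of $R_j$. The first window is $R_{j-1}$ and the last is $R_j$. All windows have even size, since $R_0$ is empty and $d^+-d^-$ is always even.

Let $U$ be a set of points of the rows. Give a point the sign $+1$, meaning "downward", if it is in $U$, and $-1$ otherwise. A window is *balanced* if its signs sum to zero. Consecutive windows differ in one of two ways.

1. The upper point of a passing edge is replaced by its lower point. The sum is preserved exactly when the two points have the same direction.
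2. The upper points of the vertex are replaced by its lower points. The sum is preserved exactly when the in-degree of the vertex equals its out-degree.

The very first window is empty, and so balanced. Hence the sets $U$ that balance all windows correspond bijectively to the Eulerian orientations.

*The ladder.* Its layers are $R_0,X_1,R_1,\dots,X_r,R_r$. Every point of a row has weight $1$. For each window $W$ between lines $j-1$ and $j$, and each $i\in\{0,\dots,|W|\}$ other than $|W|/2$, the layer $X_j$ has a node of weight $-q^i$. These nodes are ordered by their windows.

In the common order with $R_{j-1}$, place the nodes of $W$ after exactly $\alpha$ points. In the common order with $R_j$, place them after exactly $\alpha'$ points. This is consistent because the pairs are nondecreasing. By Definition 1, the neighbors of each node of $W$ are exactly the points of $W$.

Summing first over the nodes of the layers $X_j$ gives
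$$B(G,x)=\sum_U\ \prod_W\ \prod_{\substack{0\le i\le|W|\\ i\ne|W|/2}}\big(1-q^{\,i-|U\cap W|}\big).$$
The term of $U$ vanishes unless all windows are balanced. In that case it equals
$$K=\prod_W\prod_{i=1}^{|W|/2}(1-q^i)(1-q^{-i}),$$
which is nonzero and independent of $U$. □

### A.3 Proof of Lemma 4.2

Let $P=2|S|+2$ and $\omega=e^{2\pi i/P}$. Obtain $G'$ by replacing each node $k$ with $P$ copies that are consecutive in all orders. Give the copies the weights
$$-qx_k,\quad-\omega x_k,\quad-\omega^2x_k,\quad\dots,\quad-\omega^{P-1}x_k .$$
These are simple, since $-1=\omega^{P/2}$. The copies of a node are pairwise nonadjacent and have the same neighbors. So the edge factor in $Z_n(G',x')$ depends only on the totals $K_k$ of $J$ over the copies of each node $k$.

Let $E(\xi)=\sum_{j\ge0}\xi^j/(q)_j$ be Euler's $q$-exponential series. For a fixed total $K_k$, the node factors of the copies of $k$ sum to the coefficient of $\xi^{K_k}$ in
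$$E(-qx_k\xi)\prod_{i=1}^{P-1}E(-\omega^ix_k\xi)=(1+x_k\xi)\prod_{i=0}^{P-1}E(-\omega^ix_k\xi).$$
Here we used $E(q\xi)=(1-\xi)E(\xi)$, which follows by comparing coefficients. The last product is invariant under $\xi\mapsto\omega\xi$, so it equals $1$ modulo $\xi^P$.

For $n\le|S|$, every total satisfies $K_k<P$. The coefficient is therefore $1$ for $K_k=0$, is $x_k$ for $K_k=1$, and is zero otherwise. Hence $Z_n(G',x')$ is the part of $B(G,x)$ with $|U|=n$, and summing over $n$ proves the lemma. □
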